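# Planning in Reward-Rich Domains of Unknown Richness: Sharp Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infinite-armed bandit contains an unknown fraction $\rho$ of arms with mean at least $r_0$. An agent must return an arm with mean at least $r_0-\epsilon$, with confidence $1-\delta$. The known general bounds for this problem are tight only up to constant factors. We determine which sample complexity guarantees, as functions of the unknown $\rho$, a single algorithm can meet. Our lower and upper bounds agree to within a factor $1+o(1)$ as $\delta\to0$, uniformly in $\rho$ and $\epsilon$, and every attainable guarantee is met by a form of greedy rejection. As a consequence, not knowing $\rho$ costs a factor that is strictly greater than 1 for every fixed $\epsilon$, never exceeds 1.48, and is $1+O(\epsilon)$. For small $\epsilon$, the optimal sample complexity and an optimal strategy have explicit forms.

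**Keywords:** Multi-armed bandits, Pure exploration, Sequential search, Adaptivity

## 1. Introduction

Imagine picking through a crate of batteries for one that works at least 90% of the time, when anything above 80% would be tolerable. Whichever battery you choose must then go through a long certification. A quick look shows that most of the crate works about 85% of the time. You could certify one of those, but the narrow margin makes that slow. You could also keep looking for a 90% battery, which would be certified sooner, but you do not know whether there is one in ten of them or one in a million. How long should you look before settling?

This dilemma governs the infinite-armed bandit problem of Goschin et al. [2012]. They proved a lower bound of $\Omega(\frac1{\epsilon^2}(\frac1\rho+\log\frac1\delta))$ pulls and, for unknown $\rho$, an upper bound of $O(\frac1{\rho\epsilon^2}\log\frac1{\rho\delta})$. We replace these with a pair of bounds whose ratio tends to 1. The lower bound says that every correct algorithm is, to first order, no better than one that searches for a random length of time and then settles. The upper bound says that every such rule can be carried out on arbitrary arm distributions, at the cost it has on distributions with two kinds of arms.

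## 2. Infinite-Armed Bandit Problem

Arms $1,2,\dots$ are drawn independently from an unknown distribution $D$, and each arm yields i.i.d. rewards in $[0,1]$. At each step, an algorithm either pulls an arm or stops and returns one. It may randomize and may revisit arms. We write $T$ for its total number of pulls.

Replacing a reward $x$ with a Bernoulli$(x)$ sample preserves the mean [Agrawal and Goyal, 2012]. We therefore take all arms to be Bernoulli and view $D$ as a distribution of means $\mu$.

Write $r=r_0$, $\theta=r_0-\epsilon$ and $L=\ln\frac1\delta$. Let $\mathcal D(\rho)$ be the set of distributions with $D(\mu\ge r)\ge\rho$. An algorithm is *$(\epsilon,\delta,r_0)$-correct* if, for every $\rho>0$ and $D\in\mathcal D(\rho)$, it stops almost surely and returns an arm with $\mu\ge\theta$ with probability at least $1-\delta$.

Since $\rho$ is not an input, the performance of an algorithm is a whole function of $\rho$. The natural variable is $y=\rho L$, and we define the *profile* of an algorithm by
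$$W(y)=\frac1L\sup_{D\in\mathcal D(\min(1,\,y/L))}E_D[T],\qquad y>0 .$$

Throughout, we fix $\gamma>0$ and assume $\gamma\le\theta<r\le1-\gamma$ and $\delta\le\delta_0(\gamma)$. The letter $C$ denotes constants that depend only on $\gamma$ and may change from line to line. In particular, they do not depend on $\epsilon$, $\delta$, $\rho$ or $D$.

### 2.1. Related Work

Ren et al. [2019] matched the lower bound of Goschin et al. [2012] up to a constant factor, using an algorithm that takes $\rho$ as input. Jamieson et al. [2016] adapt to unknown parameters when there are two kinds of arms, losing logarithmic factors. Aziz et al. [2018] and Gong and Sellke [2023] treat the complementary setting in which the fraction is known and the threshold is not. The sharp constant in the latter paper concerns a fixed budget, not the expected number of pulls. Li and Cheung [2026] study threshold identification among finitely many arms.

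When there are two kinds of arms and all parameters are known, it is optimal to abandon an arm once its likelihood ratio falls below that of a new arm [Lai et al., 2011; Chandrasekaran and Karp, 2014; Katehakis et al., 2026]. Malloy et al. [2013] bound the sample complexity in that setting, with constants that become tight as $\rho\to0$ when the two kinds are very close or very far apart. These models have no arms that are tolerable but mediocre, so the question of when to settle does not arise.

We borrow several ideas. Greedy rejection and its random-walk analysis come from Goschin et al. [2012]. Selecting a candidate cheaply and verifying it separately is the plan of Ren et al. [2019]. They and Gong and Sellke [2023] also use a preliminary quantile estimate. Our constant $c(a)$ is the reciprocal of an $L$-number of Lorden [1977], and Lemma 1(b), which we reprove, is a form of his optimality property of the one-sided likelihood ratio test. A worst case inside the indifference zone is familiar from Kiefer and Weiss [1957], and the decision to settle resembles ski rental [Karlin et al., 1994].

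## 3. Example: Two Kinds of Arms

This section motivates our definitions. The claims behind them are proved in the appendices.

Let $D_{a,\rho}$ put mass $\rho$ on the mean $r$ and the rest on a mean $a<r$. Verifying an arm of mean $a>\theta$ takes about $Lv(a)$ pulls, where
$$v(a)=1/\mathrm{kl}(a,\theta),\qquad v(\theta)=\infty,$$
and kl is the Bernoulli relative entropy.

To look for an arm of mean $r$, we can reject greedily. Let $S_j$ be the sum of an arm's first $j$ rewards, let $P_\mu$ be their law when the mean is $\mu$, and set
$$b(a)=\frac{\ln\frac{1-a}{1-r}}{\ln\frac{r(1-a)}{a(1-r)}}\in(a,r),\qquad \tau=\min\{j\ge1:S_j\le b(a)j\},\qquad p(a)=P_r(\tau=\infty).$$
If each arm is discarded at time $\tau$, the search takes about $c(a)/\rho$ pulls, where $c(a)=E_a[\tau]/p(a)$. Explicitly,
$$c(a)=\exp\Big(\sum_{j\ge1}\frac{o_j(a)}j\Big),\qquad o_j(a)=1-d_{TV}\big(\mathrm{Bin}(j,a),\mathrm{Bin}(j,r)\big). \tag{1}$$

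Now suppose the agent screens at most $uL/p(a)$ arms and then settles for an arm of mean $a$. We call $u\in[0,\infty]$ its *patience*. The search fails with probability about $e^{-uy}$, so the expected cost divided by $L$ is about
$$F(a,u,y)=(1-e^{-uy})\Big(\frac{c(a)}y+v(r)\Big)+e^{-uy}v(a),$$
with the convention $0\cdot\infty=0$. The agent can estimate $a$ cheaply, but it cannot do the same for a small $\rho$. So its patience may depend on $a$ and not on $y$.

**Definition.** A function $f:(0,\infty)\to(0,\infty]$ is *feasible* if for every $a\in[\theta,r)$ there is a random variable $U_a\in[0,\infty]$ such that
$$E[F(a,U_a,y)]\le f(y)\quad\text{for all }y>0 .$$
We call $(U_a)$ a *patience rule* for $f$. At $a=\theta$, the requirement is simply
$$f(y)\ge c(\theta)/y+v(r). \tag{2}$$

## 4. Sample Complexity Lower Bound

No algorithm can improve on the strategies just described, however it interleaves its pulls.

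**Theorem 1** *If $W$ is the profile of an $(\epsilon,\delta,r_0)$-correct algorithm, then $(1+CL^{-1/23})\,W$ is feasible.*

This theorem constrains all values of $\rho$ jointly. The proof is in Appendix C. Its main step extracts a patience variable from an arbitrary algorithm. We run the algorithm in a world where every arm has mean $a$, and we add up the likelihood ratios of the arms it examines closely. The Laplace transform of this sum gives the algorithm's chance of missing the good arms, for all small $\rho$ at once.

## 5. Algorithms

### 5.1. Patient Greedy Rejection (PGR)

Algorithm 1 first surveys a few arms to find a level $a$ that almost all arms fall below, and it keeps the best of them in reserve. It then rejects greedily at the threshold $b(a)$, in place of the fixed threshold $r_0-\epsilon/2$ of Goschin et al. [2012]. When its patience runs out, it turns to the reserve.

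---

**Algorithm 1:** PatientGreedyRejection$(\epsilon,\delta,r_0,(U_a))$

**for** rounds $k=1,2,\dots$ **do**

Set $\ell=\ln\frac{k(k+1)}\delta$, $\ \eta=\ell^{-1/13}$, $\ h=\eta^2\epsilon$, $\ n=\lceil\eta^{-5}\epsilon^{-2}\rceil$, $\ K=\eta^{-3}$.

1. *Survey.* Pull $\lceil\eta^{-7}\rceil$ new arms $n$ times each. The arm with the largest average $\hat\mu$ is the reserve. Let $a=\max(\theta,\hat\mu+h)$. Call the round *low* if $a\le\theta+\eta\epsilon$, *high* if $a\ge r-\eta\epsilon$, and *middle* otherwise.
2. *Budget.* In a low round, set $B=K\ell$. In a middle round with $k=1$, sample $U_a$ and set $B=L\min(U_a,K)$. In all other cases, skip Step 3.
3. *Search.* Screen up to $J=\lceil B/((1-\eta)p(a))\rceil$ new arms, one at a time, with at most $n$ pulls each. Reject an arm as soon as $S_j\le b(a)j$. An arm *passes* if it survives $n$ pulls and $S_n\ge(r-h)n$. End the search at the first pass.
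4. *Candidate.* If an arm passed, it is the candidate and $z=r-3h$. If none passed and the round is low, start the next round. Otherwise, the reserve is the candidate and $z=\min(a,r)-3h$.
5. *Verify.* Pull the candidate $\lceil\ell v(z)\rceil$ more times. **Return** it if these pulls average at least $z$.

**end for**

---

**Theorem 2** *Let $f$ be feasible, with patience rule $(U_a)$. Then* **PGR** *is $(\epsilon,\delta,r_0)$-correct, and for every $\rho\in(0,1]$ and every $D\in\mathcal D(\rho)$,*
$$E_D[T]\le(1+CL^{-1/13})\,L\,f(\rho L).$$

The proof is in Appendix B. Together, Theorems 1 and 2 show that the attainable guarantees are exactly the feasible functions, up to a factor $1+O(L^{-1/23})$.

### 5.2. Choosing the Patience

If $\rho$ were known, the agent would take the cheaper of searching and settling. The worst case of this choice is
$$M(y)=\sup_{\theta\le a<r}\min\Big\{\frac{c(a)}y+v(r),\ v(a)\Big\}.$$
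To measure how closely one patience rule can track $M$, define
$$\kappa=\sup_{\theta\le a<r}\ \inf_U\ \sup_{y>0}\frac{E[F(a,U,y)]}{M(y)}=\inf\{\lambda:\lambda M\text{ is feasible}\}.$$
This number depends only on $r_0$ and $\epsilon$.

**Theorem 3**

*(a) Let $\rho\le\frac12$. Among algorithms that know $\rho$ and need only be correct on $\mathcal D(\rho)$, the optimal worst-case expected sample complexity is $(1\pm CL^{-1/23})\,L\,M(\rho L)$.*

*(b) With the infimum taken over $(\epsilon,\delta,r_0)$-correct algorithms,*
$$\inf_{ALG}\ \sup_{0<\rho\le1}\ \sup_{D\in\mathcal D(\rho)}\frac{E_D[T]}{L\,M(\rho L)}=(1\pm CL^{-1/23})\,\kappa .$$

*(c) $1<\kappa\le\min(1.48,\ 1+C\epsilon)$.*

Thus, for fixed $\epsilon$, no algorithm is asymptotically optimal uniformly in $\rho$. The obstruction fades as $\epsilon\to0$, and one simple rule is then optimal for every $\rho$.

**Theorem 4** *Let $t\in(0,1)$ be the solution of $t^2=\rho L\,(1-t)^3(1+t)$, and let*
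$$T^*(\rho)=\frac{2r_0(1-r_0)}{\epsilon^2}\cdot\frac{\ln(1/\delta)}{t^2}.$$
*Run* **PGR** *with $U_a$ exponential of mean $\big(\frac{r-a}{a-\theta}\big)^3$ and $U_\theta=\infty$. Then, for every $\rho\in(0,1]$ and $D\in\mathcal D(\rho)$,*
$$E_D[T]\le(1+C\epsilon+CL^{-1/13})\,T^*(\rho).$$
*For $\rho\le\frac12$, even an algorithm that knows $\rho$ needs $T^*(\rho)/(1+C\epsilon+CL^{-1/23})$ expected pulls on some $D\in\mathcal D(\rho)$.*

Both theorems are proved in Appendix D.

## 6. Illustrating the Bounds

The earlier bounds suggest adding the cost of search to the cost of verification. For small $\epsilon$, in units of $2r_0(1-r_0)L/\epsilon^2$, that sum is $1+1/y$. The true cost is larger, because the hardest distribution puts most of its arms at the tolerable mean $\theta+t\epsilon$.

| $y=\rho\ln\frac1\delta$ | Hardest $a$ | Sum $1+1/y$ | True cost $t^{-2}$ | Mean patience at $a$ |
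|---|---|---|---|---|
| $16/135$ | $r_0-3\epsilon/4$ | 9.44 | 16 | 27 |
| $4/3$ | $r_0-\epsilon/2$ | 1.75 | 4 | 1 |
| $144/7$ | $r_0-\epsilon/4$ | 1.05 | 1.78 | $1/27$ |

In the middle row, the true cost exceeds the sum by a factor of $16/7$.

## 7. Conclusion

We characterized, to first order, every worst-case guarantee available to an agent that does not know how reward rich its domain is. Greedy rejection attains all of them once its threshold is fitted to the bulk of the arms and it is allowed to settle.

The results concern small $\delta$ and thresholds bounded away from 0 and 1. We did not optimize the exponents $1/13$ and $1/23$, and the parameters of Algorithm 1 were chosen for the proof and not for practice.

## Appendix A. Greedy Rejection on a Single Arm

Fix $0<a<r$, define $c=c(a)$ by (1), and write $b=b(a)$ and $p=p(a)$. Let
$$\Lambda_j=\Big(\frac ra\Big)^{S_j}\Big(\frac{1-r}{1-a}\Big)^{j-S_j}$$
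be the likelihood ratio of $r$ against $a$. Then $\Lambda_j\le1$ exactly when $S_j\le bj$.

**Lemma 1**

*(a) $p>0$ and $E_a[\tau]=cp$. The function $c(\cdot)$ is continuous and nondecreasing.*

*(b) Every stopping time $\sigma$ satisfies $E_a[\sigma]\ge c\,P_r(\sigma=\infty)$.*

*(c) For $\mu\ge r$ and every $n$, $E_\mu[\tau\wedge n]\le cp+nP_\mu(\tau=\infty)$.*

*(d) $1\le c\cdot\mathrm{kl}(a,r)\le\frac{1-a}{1-r}$.*

*(e) $c(\theta+\eta\epsilon)\le(1+C\eta)c(\theta)$ for $0<\eta\le1/C$.*

**Proof** (a) We have $o_j(a)=\min_A[P_a(A)+P_r(A^c)]$ over events $A$ determined by $j$ rewards, and $A=\{S_j>bj\}$ attains the minimum. This is an increasing event, so $o_j$ is nondecreasing in $a$. The Hoeffding bound at the midpoint of $a$ and $r$ gives $o_j(a)\le2e^{-j(r-a)^2/2}$. Hence $c(\cdot)$ is finite and continuous.

The Sparre Andersen identity [Feller, 1971, Section XII.7] states that, for $0\le x<1$,
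$$\sum_{j\ge0}x^jP_\mu(\tau>j)=\exp\Big(\sum_{j\ge1}\frac{x^j}jP_\mu(S_j>bj)\Big).$$
Taking $\mu=a$ and $x\uparrow1$ gives $E_a[\tau]=\exp(\sum_jP_a(S_j>bj)/j)$. Taking $\mu=r$, multiplying by $1-x$ and letting $x\uparrow1$ gives $p=\exp(-\sum_jP_r(S_j\le bj)/j)>0$. The ratio of the two is $c$.

(b) We may assume $E_a[\sigma]<\infty$. Then $E_a[\Lambda_\sigma]=P_r(\sigma<\infty)$, so we must show that
$$g(\sigma):=E_a[\sigma+c\Lambda_\sigma]-c\ge0 .$$
Note that $g(0)=g(\tau)=0$.

First suppose $1\le\sigma\le\tau$, and put $\sigma_0=\sigma$. If $\Lambda_{\sigma_k}>1$, let $\sigma_{k+1}$ be the first $j>\sigma_k$ with $\Lambda_j\le\Lambda_{\sigma_k}$. Otherwise let $\sigma_{k+1}=\sigma_k$. By the strong Markov property and (a),
$$g(\sigma_{k+1})-g(\sigma_k)=cp\,E_a[(1-\Lambda_{\sigma_k})\mathbf 1\{\Lambda_{\sigma_k}>1\}]\le0 .$$
Since $\sigma_k=\tau$ eventually, Fatou's lemma gives $g(\sigma)\ge g(\tau)=0$.

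For general $\sigma$, let $\tau_0=0$ and let $\tau_{k+1}$ be the first $j>\tau_k$ with $\Lambda_j\le\Lambda_{\tau_k}$. Condition on a history up to $\tau_k$ with $\sigma>\tau_k$. For the restarted walk, $\sigma'=\sigma\wedge\tau_{k+1}-\tau_k$ is a stopping time of the kind just treated. With $\lambda=\Lambda_{\tau_k}\le1$, the conditional contribution to $g(\sigma\wedge\tau_{k+1})-g(\sigma\wedge\tau_k)$ is
$$E_a[\sigma']+c\lambda(E_a[\Lambda_{\sigma'}]-1)\ge\lambda g(\sigma')\ge0 .$$
Hence $0\le g(\sigma\wedge\tau_k)\le g(\sigma)+cP_a(\sigma>\tau_k)$. Now let $k\to\infty$.

(c) A path with $\tau=j$ has $S_j/j\le b<r\le\mu$. It is therefore no more likely under $\mu$ than under $r$, and no more likely under $r$ than under $a$. So $E_\mu[\tau\mathbf 1\{\tau<\infty\}]\le E_a[\tau]=cp$.

(d) The variable $Z=-\ln\Lambda_\tau$ lies in $[0,\ln\frac{1-a}{1-r}]$. Wald's identity gives $E_a[Z]=cp\cdot\mathrm{kl}(a,r)$, and we also have $E_a[1-e^{-Z}]=p$. Now use $1-e^{-Z}\le Z\le e^Z(1-e^{-Z})$.

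(e) Let $a=\theta+\eta\epsilon$, $A=\{S_j>b(\theta)j\}$ and $\chi=\frac{\eta^2\epsilon^2}{\theta(1-\theta)}\le\frac{\epsilon^2}4$. By Cauchy–Schwarz and $P_\theta(A)\le o_j(\theta)\le2e^{-j\epsilon^2/2}$,
$$o_j(a)-o_j(\theta)\le P_a(A)-P_\theta(A)\le\sqrt{((1+\chi)^j-1)P_\theta(A)}\le C\eta\epsilon\sqrt j\,e^{-j\epsilon^2/8}.$$
Dividing by $j$ and summing gives $\ln c(a)-\ln c(\theta)\le C\eta$. ■

The formula $\mathrm{kl}(x,z)=\int_z^x\frac{x-w}{w(1-w)}\,dw$ and part (d) give the following estimates, which we use freely. Here $\asymp$ hides constants depending on $\gamma$.
$$c(a)\asymp(r-a)^{-2}\quad(\gamma/2\le a<r),\qquad v(a)\asymp(a-\theta)^{-2}\quad(\theta<a\le r),$$
$$v(a-x)\le\Big(1+\frac{Cx}{a-\theta}\Big)v(a)\quad\Big(0\le x\le\frac{a-\theta}2\Big). \tag{3}$$

## Appendix B. Proof of Theorem 2

**Proof**

**Sample Complexity.** Fix $D\in\mathcal D(\rho)$. We analyze a single round, then all rounds after the first, and finally the first round. Call a probability *negligible* if it is at most $e^{-1/(2\eta)}$.

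*The survey.* Call the survey *accurate* if $D(\mu>a)\le\eta^6$ and the reserve has mean at least $\hat\mu-h$. By the Hoeffding bound, all surveyed averages are within $h$ of their means except with probability $2\lceil\eta^{-7}\rceil e^{-2/\eta}$. The mass of $D$ above the largest surveyed mean exceeds $\eta^6$ with probability at most $(1-\eta^6)^{\eta^{-7}}\le e^{-1/\eta}$. So the survey is accurate except with negligible probability. It uses at most $4\eta\ell\epsilon^{-2}$ pulls.

*The search.* Condition on the survey and on $B$, and write $c=c(a)$ and $p=p(a)$. A search takes place only if $a<r-\eta\epsilon$, so $c\le C\eta^{-2}\epsilon^{-2}\le n$. Also, $Jp\le2K\ell+1\le3\eta^{-16}$.

Call a pass *true* if the arm has mean at least $r-2h$, and *false* otherwise. Let $q$ and $q'$ be the probabilities of these two outcomes for a new arm.

The events $\{\tau>n\}$ and $\{S_n\ge(r-h)n\}$ are increasing in independent rewards, so they are positively correlated (Harris's inequality). For $\mu\ge r$, this gives $P_\mu(\text{pass})\ge(1-\eta)P_\mu(\tau>n)$. Hence
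$$q\ge(1-\eta)\rho p,\qquad Jq\ge\rho B. \tag{4}$$

For $\mu<r-2h$, the likelihood ratio of $\mu$ against $r-h$ on a passing path is at most $e^{-n\,\mathrm{kl}(r-h,\mu)}\le e^{-2/\eta}$. By Lemma 1(c), $P_{r-h}(\tau>n)\le P_r(\tau>n)\le p+cp/n\le2p$. So $q'\le2pe^{-2/\eta}$, and $Jq'$ is negligible.

Since $\tau$ is stochastically increasing in $\mu$, Lemma 1 bounds the expected cost of screening an arm of mean $\mu$ by

- $cp$, if $\mu\le a$;
- $cp+np$, if $a<\mu<r$;
- $cp+2nP_\mu(\text{pass})$, if $\mu\ge r$.

Let $I$ be the number of arms screened. The search ends in a true pass with probability $qE[I]\le1$. By Wald's identity, its expected cost is at most $(c+nD(\mu>a))\,pE[I]+2n$. After an accurate survey, $nD(\mu>a)\le C\eta c$, so this is at most
$$(1+C\eta)\,c\,pE[I]+2n. \tag{5}$$

*The verification.* We always have $z\ge\theta+\eta\epsilon/2$. By (3), verifying an arm that passed costs at most $(1+C\eta)\ell v(r)$. Verifying the reserve costs at most $(1+C\eta)\ell v(\min(a,r))\le C\eta^{-2}\ell\epsilon^{-2}$.

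If the survey is accurate and no pass is false, any candidate has mean at least $z+h$. It then fails verification with probability at most $e^{-2\ell v(z)h^2}\le e^{-\eta^{-9}/C}$, which is negligible.

Whatever the survey shows, the conditional expected cost of a round is at most $C\eta^{-21}\epsilon^{-2}$. So inaccurate surveys add at most $\epsilon^{-2}$ to its expected cost.

*Rounds $k\ge2$.* Given that round $k$ is reached, let $s_k$ be the probability that it returns an arm and let $t_k$ be its expected cost. For every $k\ge1$, write $B_k=K\ell=\ell^{16/13}$.

After an accurate survey that is not low, the round returns with probability at least $1-\eta$. After an accurate low survey, it returns with probability at least $(1-\eta)qE[I]$. Imagine screening all $J$ arms. If none passes falsely and at least one passes, the actual search ends in a true pass. Hence $qE[I]\ge(1-Jq')(1-e^{-\rho B_k})$. It follows that
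$$s_k\ge\tfrac14\min(1,\rho B_k),\qquad\text{so}\qquad B_k\le4s_k\Big(\frac1\rho+B_k\Big).$$

By (4) and Lemma 1(e), the main term of (5) in a low round is at most $(1+C\eta)\frac{c(\theta)}\rho\,qE[I]$. All other costs total at most $C\eta^{-2}\ell\epsilon^{-2}=C\eta B_k\epsilon^{-2}$. Therefore
$$t_k\le(1+C\eta)\frac{c(\theta)}\rho s_k+C\eta\epsilon^{-2}B_k\le s_k\Big[(1+C\eta)\frac{c(\theta)}\rho+C\eta\epsilon^{-2}B_k\Big].$$

From now on, $\eta$, $\ell$ and $K$ denote their values in round 1, where $\eta$ is largest and $\ell=L+\ln2$. Given that round 2 is reached, let $V$ be the expected remaining cost and let $k^*$ be the last round.

Since $s_k\ge\rho/4$, we have $E[k^*]\le1+4/\rho$. Also, $B_k\le C(B_1+k)$. Multiplying the bound on $t_k$ by $P(k^*\ge k)$ and summing gives
$$V\le(1+C\eta)\frac{c(\theta)}\rho+C\eta\epsilon^{-2}E[B_{k^*}]\le(1+C\eta)\frac{c(\theta)}\rho+C\eta^{-2}L\epsilon^{-2}. \tag{6}$$

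*Round 1.* Let $y=\rho L$ and $G=Lf(y)$. By (2),
$$G\ge\frac{c(\theta)}\rho+Lv(r)\ge\frac{1/\rho+L}{C\epsilon^2},$$
so $V\le C\eta^{-2}G$. Consequently, the survey, the term $2n$ in (5), and all the negligible events above, including the later rounds they cause, contribute at most $C\eta G$ in total.

Now fix an accurate survey. If there is a search, (4) shows that it ends without a pass with probability at most $e^{-\rho B}$, and that
$$pE[I]\le p\sum_{j=0}^{J-1}e^{-qj}\le1+p\int_0^{B/((1-\eta)p)}e^{-(1-\eta)\rho px}\,dx=1+\frac{1-e^{-\rho B}}{(1-\eta)\rho}.$$
The leading 1 contributes at most $C\eta G$ to (5). Apart from terms of this size, the total expected cost is bounded in the three cases as follows.

- *High.* The cost is at most $(1+C\eta)Lv(r-\eta\epsilon)\le(1+C\eta)G$.

- *Middle.* Because $v(a)\ge v(r)$, the cost is at most $(1+C\eta)L\,E[F(a,U_a\wedge K,y)]$. For $u>K$,
$$F(a,K,y)\le F(a,u,y)+e^{-Ky}v(a),\qquad F(a,u,y)\ge c\,\frac{1-e^{-Ky}}y\ge cKe^{-Ky}.$$
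Since $v(a)/(cK)\le C\eta$, truncation at $K$ loses a factor of at most $1+C\eta$. So the cost is at most $(1+C\eta)G$.

- *Low.* The cost is at most
$$(1+C\eta)\Big[(1-e^{-\rho B})\frac{c(\theta)}\rho+Lv(r)\Big]+e^{-\rho B}V.$$
Here $e^{-\rho B}\eta^{-2}L\le\eta^{-2}L/(\rho B)\le\eta/\rho$. By (6), the cost is at most $(1+C\eta)(c(\theta)/\rho+Lv(r))\le(1+C\eta)G$.

Thus $E_D[T]\le(1+C\eta)G$, and $\eta\le L^{-1/13}$.

**Correctness.** The algorithm stops almost surely because $s_k\ge\rho/4$ for $k\ge2$. Each round verifies at most one arm, using fresh pulls. By the Chernoff bound, an arm with $\mu<\theta$ is accepted with probability at most $e^{-\ell v(z)\mathrm{kl}(z,\theta)}$, which equals $\frac\delta{k(k+1)}$ in round $k$. These probabilities sum to $\delta$. ■

## Appendix C. Proof of Theorem 1

In this appendix, $\eta=L^{-1/23}$ and $Q=\frac1\rho+L$. We run a correct algorithm on $D_{a,\rho}$, where
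$$\theta-\min(\epsilon,\gamma/2)\le a\le r-\eta\epsilon .$$
Let $N_i$ and $\mu_i$ be the number of pulls and the mean of arm $i$, and let $*$ be the index of the returned arm. We will only need to consider runs that satisfy
$$E[T]\le C\eta^{-2}Q\epsilon^{-2}. \tag{7}$$
Put $t_0=\lceil\eta^{-5}Q\epsilon^{-2}\rceil$. Under (7), $P(T>t_0)\le C\eta^3$.

The first lemma accounts for verification.

**Lemma 2** *Assume (7). If $\mu\in\{a,r\}$ and $\mu\ge\theta+\eta\epsilon$, then*
$$E[N_*\mathbf 1\{\mu_*=\mu\}]\ge Lv(\mu)P(\mu_*=\mu)-C\eta Q\epsilon^{-2}.$$

**Proof** Let $H=t_0\epsilon^2\le2\eta^{-5}Q$ and $\beta=\eta^3/H$. Let $Z_i$ be the log-likelihood ratio of $\mu_i$ against $\theta$ for the rewards of arm $i$ seen by time $T\wedge t_0$. Let $\xi_i$ be $Z_i$ minus $\mathrm{kl}(\mu_i,\theta)$ times the number of those rewards.

Given the means and the past, each pull contributes a term whose mean and variance are at most $C\epsilon^2$. Orthogonality of martingale increments then gives
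$$E\Big|\sum_iZ_i\Big|\le CH,\qquad E\sum_i\xi_i^2\le CH .$$

Now replace each arm, independently with probability $\beta$, by an arm of mean $\theta'<\theta$. The new distribution lies in $\mathcal D((1-\beta)\rho)$. So the algorithm returns a replaced arm by time $t_0$ with probability at most $\delta$. Changing measure and letting $\theta'\uparrow\theta$ gives
$$\delta\ge E\Big[\mathbf 1\{T\le t_0\}\,\beta e^{-Z_*}\prod_{i\ne*}(1-\beta+\beta e^{-Z_i})\Big]\ge\beta E[\mathbf 1\{T\le t_0\}e^{-Y}],$$
where $Y=(1-\beta)Z_*+\beta\sum_iZ_i$. The second step uses $1-\beta+\beta x\ge x^\beta$.

By Markov's inequality, the following all hold outside an event of probability $C\eta^3$:
$$T\le t_0,\qquad Y\ge L+\ln(\beta\eta^3),\qquad\beta\sum_iZ_i\le1,\qquad|\xi_*|\le\sqrt{H/\eta^3}.$$
When they hold,
$$N_*\,\mathrm{kl}(\mu_*,\theta)\ge L-1-\ln(H/\eta^6)-\sqrt{H/\eta^3}\ge L-C\eta^{-4}\sqrt Q\ge L-C\eta^3Q,$$
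because $Q\ge\eta^{-23}$. The lemma follows from $v(\mu)\le C\eta^{-2}\epsilon^{-2}$. ■

The second lemma accounts for search. Let $n=\lceil\eta^{-4}\epsilon^{-2}\rceil$. For arm $i$, let $\nu_i$ be the smaller of $n$ and the first $j$ at which its likelihood ratio satisfies $\Lambda_j\ge\eta^{-2}$.

The arm becomes *marked* if and when it receives its $\nu_i$-th pull. Its *weight* is its likelihood ratio at that moment, which is at most $C\eta^{-2}$. A *hit* is the marking of an arm of mean $r$. Let $\phi=P(\text{no hit})$, and let $B\in[0,\infty]$ be the total weight of all marked arms.

Finally, let $P^\circ$ and $E^\circ$ refer to a run, possibly infinite, in which every arm has mean $a$. The law of $B$ under $P^\circ$ does not depend on $\rho$.

**Lemma 3** *Assume (7) and $\rho L\le\eta^{-4}$, that is, $\rho\le\eta^{19}$. Then*

*(a) $E\sum_i(N_i\wedge n)\ge(1-C\eta)(1-\phi)\,c(a)/\rho$;*

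*(b) $P(\text{no hit},\ \mu_*=r)\le\eta^3$;*

*(c) $|\phi-E^\circ[e^{-\rho B}]|\le C\eta^3$.*

**Proof** (a) Write $c=c(a)$. Fix $i$, and condition on the algorithm's random seed and on the reward sequences of all other arms. Then $\nu=\nu_i$ and $\sigma=N_i\wedge\nu$ are stopping times for the rewards of arm $i$.

Extend $\sigma$ as follows: if $\sigma=\nu$, continue until $\Lambda_j\le\eta\Lambda_\nu$. Under $P_r$, this extension ends with probability at most $\eta$. Under $P_a$, Wald's identity and Lemma 1(d) bound its expected length by $(\ln\frac1\eta+C)/\mathrm{kl}(a,r)\le c/\eta$. Applying Lemma 1(b) to the extended time gives
$$E_a[\sigma]+\frac c\eta P_a(\sigma=\nu)\ge(1-\eta)\,c\,P_r(\sigma=\nu).$$
On $\{\sigma=\nu\}$, either $\Lambda_\sigma\ge\eta^{-2}$ or $\sigma=n$. Hence
$$P_a(\sigma=\nu)\le\eta^2P_r(\sigma=\nu)+E_a[\sigma]/n .$$
Since $c/(\eta n)\le C\eta$, we obtain $E_a[\sigma]\ge(1-C\eta)\,c\,P_r(\sigma=\nu)$.

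Arm $i$ has mean $a$ with probability $1-\rho$ and mean $r$ with probability $\rho$. Removing the conditioning therefore gives
$$E[N_i\wedge n]\ge(1-C\eta)\frac c\rho\,P(\mu_i=r,\ i\text{ is marked}).$$
Summing over $i$ proves (a).

(b) Consider an observer who sees the run and learns the mean of each arm when it is marked. For this observer, an unmarked arm with current likelihood ratio $\Lambda$ has mean $r$ with probability
$$\pi=\frac{\rho\Lambda}{1-\rho+\rho\Lambda}\le C\rho\eta^{-2}\le\eta^3 .$$
If there is no hit and $\mu_*=r$, then the returned arm is unmarked. This proves (b).

(c) Until the first hit, the observer sees the following process. A pull of a marked arm yields 1 with probability $a$. A pull of an unmarked arm yields 1 with probability $a+\pi(r-a)$. The marking of arm $i$ is a hit with probability $\pi_i$, the value of $\pi$ at that arm's weight.

Let $P'$ be the law of this process with hits suppressed, and let $R_s=\prod(1-\pi_i)$, taken over the arms marked by time $s$. For any event $A$ determined by the run up to time $T\wedge t_0$,
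$$P(A,\ \text{no hit by time }T\wedge t_0)=E'[\mathbf 1_AR_{T\wedge t_0}]. \tag{8}$$

Over the first $t_0$ pulls, the relative entropy of $P^\circ$ with respect to $P'$ is at most
$$Ct_0(\rho\eta^{-2}\epsilon)^2\le C\eta^{-9}(\rho+L\rho^2)\le C\eta^6 .$$
By Pinsker's inequality, replacing $E'$ with $E^\circ$ in (8) changes its right side by at most $C\eta^3$.

Interpreting $R_T$ as a limit when $T=\infty$, we have
$$E^\circ[\mathbf 1\{T\le t_0\}R_T]\le E^\circ[R_T]\le E^\circ[R_{T\wedge t_0}].$$
By (8) and $P(T>t_0)\le C\eta^3$, both outer terms are within $C\eta^3$ of $\phi$.

Finally, an arm of weight $\Lambda$ has
$$-\ln(1-\pi_i)=\ln\Big(1+\frac{\rho\Lambda}{1-\rho}\Big)=(1\pm C\eta^3)\rho\Lambda .$$
So $R_T=e^{-(1\pm C\eta^3)\rho B}$, which is within $C\eta^3$ of $e^{-\rho B}$ for every $B\in[0,\infty]$. ■

**Proof of Theorem 1** Fix $y>0$ and let $\rho=\min(1,y/L)$. We combine the two lemmas through the inequality
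$$T\ge\sum_i(N_i\wedge n)+N_*-n, \tag{9}$$
in which $n\le\eta Q\epsilon^{-2}$.

*Step 1.* We show that
$$W(y)\ge(1-C\eta)\big(c(\theta)/y+v(r)\big). \tag{10}$$
Take $a<\theta$. We may assume $E[T]\le c(\theta)/\rho+Lv(r)$, since otherwise (10) holds. Then (7) holds. Correctness gives $P(\mu_*=r)\ge1-\delta$, so Lemma 2 yields $E[N_*]\ge Lv(r)-C\eta Q\epsilon^{-2}$.

If $y>\eta^{-4}$, then $Q\le2L$ and $c(\theta)/y\le C\eta v(r)$, and (10) follows.

If $y\le\eta^{-4}$, then Lemma 3(b) gives $\phi\le\delta+\eta^3$. By Lemma 3(a) and (9),
$$E[T]\ge c(a)/\rho+Lv(r)-C\eta Q\epsilon^{-2}.$$
Letting $a\uparrow\theta$ proves (10). In particular, $Q\epsilon^{-2}\le C\,L\,W(y)$ for every $y$.

*Step 2.* For each $a\in[\theta,r)$, we construct $U_a$, not depending on $y$, such that $E[F(a,U_a,y)]\le(1+C\eta)W(y)$.

If $a\le\theta+\eta\epsilon$, take $U_a=\infty$ and use Lemma 1(e) and (10). If $a\ge r-\eta\epsilon$, take $U_a=0$ and use (3) and (10).

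In the remaining range, $c(a)$ and $v(a)$ are at most $C\eta^{-2}\epsilon^{-2}$. Take
$$U_a=B/L+\eta^3,\qquad\text{with $B$ distributed as under }P^\circ .$$
For $y>\eta^{-4}$, we have $F(a,U_a,y)\le\eta^4c(a)+v(r)+e^{-1/\eta}v(a)\le(1+C\eta)v(r)$, which suffices by (10).

Let $y\le\eta^{-4}$. Since $\partial F/\partial u\le c(a)$, the shift by $\eta^3$ adds at most $C\eta W(y)$. It remains to bound $E^\circ[F(a,B/L,y)]$.

If $E[T]\ge c(a)/\rho+Lv(a)$ on $D_{a,\rho}$, we are done, because this quantity bounds $LF(a,u,y)$ for every $u$. Otherwise (7) holds. Lemma 3(b) gives $P(\mu_*=a)\ge\phi-\eta^3$. As $v(a)\ge v(r)$, Lemma 2, Lemma 3(a) and (9) imply
$$(1+C\eta)E[T]\ge(1-\phi)\Big(\frac{c(a)}\rho+Lv(r)\Big)+\phi Lv(a)-C\eta Q\epsilon^{-2}.$$
By Lemma 3(c), replacing $\phi$ with $E^\circ[e^{-\rho B}]$ changes the right side by at most $C\eta Q\epsilon^{-2}$. After this replacement, its first two terms equal $L\,E^\circ[F(a,B/L,y)]$. Since $E[T]\le LW(y)$ and $Q\epsilon^{-2}\le CLW(y)$, the proof is complete. ■

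## Appendix D. Proofs of Theorems 3 and 4

Again let $\eta=L^{-1/23}$. Because $c$ is nondecreasing and $v$ is decreasing,
$$M(y)\le\max\{c(a)/y+v(r),\ v(a)\}\quad\text{for every }a\in[\theta,r). \tag{11}$$

**Proof of Theorem 3(a)** The function equal to $M$ at $y=\rho L$ and to $\infty$ elsewhere is feasible, with each $U_a\in\{0,\infty\}$. Theorem 2 gives the upper bound.

For the lower bound, apply the argument of Appendix C at the single value $\rho'=\rho/(1-\eta)$. It uses correctness only on distributions in $\mathcal D((1-\beta)\rho')\subseteq\mathcal D(\rho)$. Since $F(a,u,y)$ is a convex combination of $c(a)/y+v(r)$ and $v(a)$, the argument yields $W(\rho'L)\ge(1-C\eta)M(\rho'L)$. Finally, $W(\rho L)\ge W(\rho'L)$ and $M(\rho'L)\ge(1-\eta)M(\rho L)$. ■

**Proof of Theorem 3(b)** Theorem 2 gives the upper bound. Conversely, suppose an algorithm has ratio $\lambda$, so that $W(y)\le\lambda M(y)$ for $y\le L$. For $y>L$, using (11) at $a=r-\eta\epsilon$ gives
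$$W(y)=W(L)\le\lambda M(L)\le(1+C\eta)\lambda v(r)\le(1+C\eta)\lambda M(y).$$
By Theorem 1, $(1+C\eta)\lambda M$ is feasible. Hence $\kappa\le(1+C\eta)\lambda$. ■

**Proof of Theorem 4** Write $a=\theta+s\epsilon$ and $\Gamma=2r(1-r)/\epsilon^2$. By Lemma 1(d) and the integral formula for kl, $c(a)$ and $v(a)$ are within a factor $1+C\epsilon$ of $\Gamma(1-s)^{-2}$ and $\Gamma s^{-2}$, respectively. So $F$ and $M$ are within this factor of $\Gamma F_0$ and $\Gamma M_0$, where
$$F_0(s,u,y)=(1-e^{-uy})\Big(\frac1{y(1-s)^2}+1\Big)+\frac{e^{-uy}}{s^2},\qquad M_0(y)=\sup_s\min\Big\{\frac1{y(1-s)^2}+1,\ \frac1{s^2}\Big\}.$$
The first entry of the minimum increases in $s$ and the second decreases. They cross at the unique $t$ with $t^2=y(1-t)^3(1+t)$. Thus $M_0(y)=t^{-2}$, and the lower bound follows from Theorem 3(a).

For $U$ exponential with mean $((1-s)/s)^3$, we have $E[e^{-Uy}]=s^3/(s^3+y(1-s)^3)$. Hence
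$$E[F_0(s,U,y)]=\frac{1+y(1-s)^3}{s^3+y(1-s)^3},$$
and this formula also holds at $s=0$, where $U=\infty$. Since $y(1-t^2)=t^2/(1-t)^2$, the right side is at most $t^{-2}$ exactly when
$$t\Big(\frac st\Big)^3+(1-t)\Big(\frac{1-s}{1-t}\Big)^3\ge1 .$$
This holds by Jensen's inequality for $x\mapsto x^3$. So the stated rule is a patience rule for $(1+C\epsilon)\Gamma M_0$, and Theorem 2 gives the upper bound. ■

**Proof of Theorem 3(c)** The preceding proof shows that $\kappa\le1+C\epsilon$.

*The bound 1.48.* At $a=\theta$, infinite patience gives $F\le M$. For $a>\theta$, let $w(a)=v(a)-v(r)$ and use the constant patience $u=\alpha w(a)/c(a)$, with $\alpha=0.48$. Writing $x=yw(a)/c(a)$, we get
$$F(a,u,y)-v(r)=w(a)\Big[\frac{1-e^{-\alpha x}}x+e^{-\alpha x}\Big].$$
The bracket is at most $1+\alpha$. It also equals $(1+(x-1)e^{-\alpha x})/x$, and $(x-1)e^{-\alpha x}\le e^{-1-\alpha}/\alpha<\alpha$. Therefore
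$$F(a,u,y)-v(r)\le1.48\min\{w(a),\ c(a)/y\}\le1.48\,(M(y)-v(r)).$$

*Strictness.* The function $b$ is continuous, and it is not constant on $(\theta,r)$ because $a<b(a)<r$. So we can choose $a^*\in(\theta,r)$ for which $b^*=b(a^*)$ is rational. For $a$ near $a^*$, define
$$\ln c_1(a)=\sum_j\frac{P_a(S_j>b^*j)+P_r(S_j\le b^*j)}j,\qquad\ln c_2(a)=\sum_j\frac{P_a(S_j\ge b^*j)+P_r(S_j<b^*j)}j .$$
Both $c_1$ and $c_2$ are at least $c$, and both equal $c$ at $a^*$. They are differentiable near $a^*$, because the terms and their derivatives decay geometrically there.

The derivative of $\ln c_2-\ln c_1$ is $\sum_j\frac1j\frac d{da}P_a(S_j=b^*j)$. Each term with $b^*j$ an integer is positive at $a^*<b^*$, and the other terms vanish. Hence $c_1'(a^*)\ne c_2'(a^*)$.

Put $y_i(a)=c_i(a)/w(a)$ for $i=1,2$. These functions have a common value $y^*$ at $a^*$, but different derivatives there. By (11), $M(y_i(a))\le v(a)$.

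We always have $\kappa\ge1$, so suppose $\kappa=1$. The laws on $[0,\infty]$ form a weakly compact set, and $F(a^*,\cdot,y)$ is bounded and continuous. So there is a $U$ such that
$$g(y):=E[F(a^*,U,y)]\le M(y)\quad\text{for all }y>0 .$$
The function $g$ is differentiable on $(0,\infty)$, as is the Laplace transform of $U$. Also $g(y^*)=v(a^*)$, because $F(a^*,u,y^*)=v(a^*)$ for every $u$.

Thus, for $i=1,2$, the function $v(a)-g(y_i(a))$ is nonnegative near $a^*$ and vanishes at $a^*$. Its derivative there must be zero, so
$$v'(a^*)=g'(y^*)\,y_1'(a^*)=g'(y^*)\,y_2'(a^*).$$
This is impossible, since $v'(a^*)\ne0$ and $y_1'(a^*)\ne y_2'(a^*)$. Hence $\kappa>1$. ■
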